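# Transversal Well Posedness and Norm Convergence of Diagonally Stationary Sequences

Claude

*Autonomous unpublished manuscript*

Let $f$ be a proper closed convex function on a real Hilbert space, with a nonempty set $S$ of minimizers. Lemaire proved that if $f$ is well posed and $\partial f^n$ graph-distance converges to $\partial f$, then every quasi Fejér monotone diagonally stationary sequence converges in norm. We replace well posedness by a strictly weaker condition, transversal well posedness, which is necessary and sufficient for this conclusion. When it fails, there is an arbitrarily small $C^\infty$ convex perturbation of $f$, with the same minimizers, for which the proximal method (with prescribed steps of divergent sum) converges only weakly from some starting point. When it holds, norm convergence extends to a larger class of sequences, which includes the FISTA iterates with the classical parameters. Sufficiency rests on a dimension-free estimate of optimal logarithmic order. An exact condition for asymptotically Fejér monotone sequences is also obtained in stable Banach spaces.

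**Keywords:** Convex optimization, diagonal stationarity, Fejér monotonicity, norm convergence, proximal method, well posedness.

**Mathematics Subject Classification:** 65K10, 90C25, 49K40.

## 1. Introduction

Let $f,f^n$ be proper closed convex functions on a Banach space $X$, with $S:=\operatorname{Argmin}f\neq\emptyset$. Approximation methods for minimizing $f$ produce diagonally stationary sequences, that is, points $x_n$ at which $f^n$ has subgradients tending to zero. Lemaire [16, Proposition 5.7] showed that such a sequence converges in norm to a minimizer under three assumptions: $\partial f^n$ graph-distance converges to $\partial f$, the sequence is quasi Fejér monotone with respect to $S$, and $f$ is well posed. He deduced the strong convergence of the exact, approximate and diagonal proximal methods on well posed problems in Hilbert space.

Some assumption on $f$ is needed, by the examples of Baillon [2] and Güler [10]. Besides well posedness, the classical sufficient conditions are compactness of bounded sublevel sets, a nonempty interior of $S$, and evenness of $f$ (see [3], [6], [8], [9]). Later work has extended Lemaire's argument to other notions of quasi Fejér monotonicity [9] and has made it quantitative through moduli of regularity [13]. For minimization problems, such a modulus expresses well posedness on bounded sets. We know of no earlier result giving the weakest assumption on $f$ under which Lemaire's conclusion holds.

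Our main result, Theorem 4.5, gives this assumption when $X$ is a Hilbert space. For $p\in S$, consider the seminorm

$$q_p(w):=\sup\{|\langle w,z-p\rangle| : z\in S,\ \|z-p\|\le1\}. \tag{1.1}$$

We call $f$ *transversally well posed* if $f+q_p(\cdot-p)$ is well posed for every $p\in S$. Thus only minimizing sequences that are asymptotically orthogonal to $S$ are required to converge. We prove that this condition is equivalent to the conclusion of Lemaire's theorem. It is also equivalent to the strong convergence of the proximal method for every $f+h$, where $h\ge0$ is smooth, Lipschitz, convex and zero on $S$. So the phenomenon of Baillon and Güler occurs arbitrarily close to every function that violates the condition.

The sufficiency part applies to averages of sequences that are Fejér monotone only up to an energy term. This covers FISTA, whose iterates converge weakly [5], [12] but in general not strongly [17]. Aujol, Dossal, Labarrière and Rondepierre [1] proved strong convergence for coercive functions with Hölderian growth and friction parameter $\alpha>5$. Their argument also yields finite length and, for suitable $\alpha$, rates. We obtain strong convergence, without rates, for every transversally well posed function and every $\alpha\ge3$, as well as for the original parameters.

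Section 2 fixes the terminology. Section 3 contains the estimate that controls a Fejér monotone sequence in the seminorms $q_p$. Section 4 proves the main theorem and applies it to proximal methods. Section 5 deals with Banach spaces.

## 2. Notations and definitions

In this section and in Section 5, $X$ is a real Banach space. In Sections 3 and 4 it is a real Hilbert space. Its closed unit ball is $B$. Throughout, $f$ is proper, closed and convex, $S:=\operatorname{Argmin}f$ is nonempty, and $S_\rho:=S\cap\rho B$. We only consider $\rho$ with $S_\rho\ne\emptyset$.

We use the terminology of [16].

- The function $f$ is *well posed* if $f(x_n)\to\min f$ implies $d(x_n,S)\to0$.
- The excess $e_\rho(\partial f^n,\partial f)$ is the supremum of the distances to the graph of $\partial f$ of the pairs $(x,x^\star)\in\partial f^n$ with $\|x\|,\|x^\star\|_\star\le\rho$. *Graph-distance convergence* means that this excess and the reverse one tend to $0$ for every $\rho$.
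- A sequence $\{x_n\}$ is *diagonally stationary* ($\{f^n\}$-DS) if $d_\star(0,\partial f^n(x_n))\to0$.
- It is *quasi Fejér monotone* ($S$-QFM) if $\|x_n-z\|\le\|x_{n-1}-z\|+\epsilon_n$ for all $z\in S$, where $\epsilon_n\ge0$ and $\sum\epsilon_n<+\infty$. It is *Fejér monotone* if one can take $\epsilon_n=0$.

**Definition 2.1.** A bounded sequence $\{v_n\}$ is *asymptotically Fejér monotone* ($S$-AFM) if there is a bounded real sequence $\{a_n\}$ such that the functions $E_n(z):=\|v_n-z\|^2+a_n$ satisfy, for every $\rho$,

$$\lim_{n\to\infty}\ \sup_{m\ge n}\ \sup_{z\in S_\rho}\big(E_m(z)-E_n(z)\big)=0.$$

A sequence $\{x_n\}$ is an *$S$-AFM mean* if $x_n=(1-\theta_n)x_{n-1}+\theta_nv_n$, where $\{v_n\}$ is $S$-AFM, $0<\theta_n\le1$ and $\sum\theta_n=+\infty$.

Every $S$-QFM sequence is $S$-AFM (take $a_n=0$). Every $S$-AFM sequence is an $S$-AFM mean (take $\theta_n=1$). Adding a sequence that tends to zero in norm preserves the $S$-AFM property.

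**Definition 2.2.** A sequence $\{x_n\}$ is *nearly minimizing* if there are $y_n$ with $\|x_n-y_n\|\to0$ and $f(y_n)\to\min f$.

The following observation comes from [16].

**Lemma 2.3.** *If $e_\rho(\partial f^n,\partial f)\to0$ for every $\rho$, then every bounded $\{f^n\}$-DS sequence is nearly minimizing.*

**Proof.** The assumptions provide $(y_n,y_n^\star)\in\partial f$ with $\|x_n-y_n\|\to0$ and $\|y_n^\star\|_\star\to0$. For a fixed $z\in S$, we get $f(y_n)-\min f\le\|y_n^\star\|_\star\|y_n-z\|\to0$. □

We also recall two facts in Hilbert space. First, $\operatorname{prox}_{\lambda g}$ is nonexpansive for every proper closed convex $g$ and every $\lambda>0$. Second, suppose that $g$ has minimizers, $\lambda_n>0$ and $\sum\lambda_n=+\infty$. Then the proximal sequence $x_n=\operatorname{prox}_{\lambda_ng}x_{n-1}$ is minimizing, Fejér monotone with respect to $\operatorname{Argmin}g$, and weakly convergent [6], [10].

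## 3. A tangential estimate

The seminorm $q_p$ defined by (1.1) satisfies $q_p\le\|\cdot\|$. In particular it is weakly lower semicontinuous. The next estimate requires no conditioning of $f$. The use of Hilbert's matrix against a triangular pattern goes back to Kwapień and Pełczyński [15].

**Theorem 3.1.** *Let $p\in S$ and $v_0,\dots,v_N\in p+RB$, with $N\ge1$. Put $E_i(z):=\|v_i-z\|^2+a_i$, where $a_i\in\mathbb R$. Assume that, for some $\eta_i\ge0$,*

$$E_i(z)\le E_{i-1}(z)+\eta_i\qquad\forall z\in S\cap(p+B),\quad i=1,\dots,N.$$

*Then, with $\delta:=E_0(p)-E_N(p)+\sum_i\eta_i$,*

$$\frac1N\sum_{i=1}^Nq_p(v_i-v_{i-1})\le\frac{\delta+7R}{\ln(2N+1)}.$$

**Proof.** By translation we may take $p=0$. Let $K:=S\cap B$ and

$$D_i(z):=E_{i-1}(z)-E_i(z)+\eta_i=\delta_i+2\langle v_i-v_{i-1},z\rangle,\qquad\delta_i:=D_i(0).$$

Each $D_i$ is nonnegative on $K$, and $\sum_i\delta_i=\delta$. Let $z_i$ maximize $D_i$ on the weakly compact set $K$. For $z\in K$, both $D_i(z)$ and $D_i(0)$ lie in $[0,D_i(z_i)]$. Hence

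$$2q_0(v_i-v_{i-1})\le D_i(z_i). \tag{3.1}$$

For integers $|m|\le N$ define

$$\kappa(m):=\sum_{l=|m|}^{N-1}\frac1{l+1/2}\ \ge0,$$

so that $\kappa(\pm N)=0$. Direct computation gives

$$\kappa(0)\ge\ln(2N+1),\qquad\sum_{|m|\le N}\kappa(m)=2N,\qquad\sum_{m=1}^N\kappa(m)\le N,$$

and $\kappa(m)-\kappa(m+1)=1/(m+\frac12)$ for $-N\le m\le N-1$. Since all $D_i(z_j)$ are nonnegative,

$$\kappa(0)\sum_{j=1}^ND_j(z_j)\le\sum_{i,j=1}^N\kappa(i-j)D_i(z_j)\le2N\delta+2\sum_{j=1}^N\Big\langle\sum_{i=1}^N\kappa(i-j)(v_i-v_{i-1}),z_j\Big\rangle. \tag{3.2}$$

Summation by parts yields

$$\sum_{i=1}^N\kappa(i-j)(v_i-v_{i-1})=\sum_{i=0}^N\frac{v_i}{i-j+1/2}+\kappa(N+1-j)v_N-\kappa(j)v_0.$$

The numbers $1/(m+\frac12)$, $m\in\mathbb Z$, are the Fourier coefficients of a function of constant modulus $\pi$. So the matrix $\big(1/(i-j+\frac12)\big)$ has operator norm at most $\pi$. Applying this to each coordinate in an orthonormal basis, we get

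$$\Big|\sum_{i=0}^N\sum_{j=1}^N\frac{\langle v_i,z_j\rangle}{i-j+1/2}\Big|\le\pi R\sqrt{N(N+1)}\le\sqrt2\,\pi RN.$$

The two boundary terms contribute at most $2RN$ to the sum over $j$. As $\sqrt2\,\pi+2<7$, the right side of (3.2) is at most $2N(\delta+7R)$. The result now follows from (3.1). □

For a Fejér monotone sequence with $\|x_0-p\|\le R$, the theorem applies to any $N+1$ of its terms taken in order, with $\delta\le R^2$.

**Remark 3.2.** The order $1/\ln N$ is optimal, even for Fejér monotone sequences. Let $L:=2N+2$, let $\zeta$ be the root of unity of argument $2\pi/L$, and let $\sigma$ be the characteristic function of $\{0,\dots,N\}$ in $\mathbb Z/L\mathbb Z$. Write $\sigma(m)=\sum_lc_l\zeta^{lm}$. Since $c_0=1/2$ and $|c_l|\le1/(L|\sin(\pi l/L)|)$ for $l\ne0$, we have $\Lambda:=\sum_l|c_l|=O(\ln(2N+1))$.

In $\mathbb C^L$, regarded as a real Hilbert space, consider the unit vectors

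$$v_i:=\Lambda^{-1/2}\big(c_l|c_l|^{-1/2}\zeta^{li}\big)_l\quad(0\le i\le N),\qquad z_j:=\Lambda^{-1/2}\big(|c_l|^{1/2}\zeta^{lj}\big)_l\quad(1\le j\le N),$$

with zero entries where $c_l=0$. Then $\langle v_i,z_j\rangle$ equals $1/\Lambda$ if $i\ge j$, and $0$ otherwise. Thus $v_0,\dots,v_N$ is Fejér monotone with respect to $S:=\operatorname{conv}\{0,z_1,\dots,z_N\}$, and $q_0(v_i-v_{i-1})\ge1/\Lambda$ for every $i$.

**Corollary 3.3.** *Every $S$-AFM mean $\{x_n\}$ is bounded, and there is $v\in X$ such that $q_p(x_n-v)\to0$ for all $p\in S$.*

**Proof.** Let $v_n,\theta_n,E_n$ be as in Definition 2.1, and fix $p\in S$. Suppose that $\{v_n\}$ is not Cauchy for $q_p$. Then there is $\epsilon>0$ such that every $n$ admits an $m>n$ with $q_p(v_m-v_n)\ge\epsilon$.

For any $N$, we can therefore find $n_0<\dots<n_N$ with $q_p(v_{n_i}-v_{n_{i-1}})\ge\epsilon$ for all $i$, and with $n_0$ so large that Theorem 3.1 applies with $\eta_i=1/N$. The quantities $R$ and $\delta$ are bounded independently of $N$. Letting $N\to\infty$ gives a contradiction.

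Let $v$ be a weak cluster point of $\{v_n\}$. By lower semicontinuity, $q_p(v_n-v)\le\sup_{m\ge n}q_p(v_n-v_m)\to0$. Finally, $x_n$ is a convex combination of $x_0,v_1,\dots,v_n$, and

$$q_p(x_n-v)\le(1-\theta_n)q_p(x_{n-1}-v)+\theta_nq_p(v_n-v).$$

Since $\sum\theta_n=+\infty$, we get $q_p(x_n-v)\to0$. □

## 4. Transversal well posedness and norm convergence

### 4.1. Transversal well posedness

Testing (1.1) on the segment $[p,z]$ gives

$$q_p(z-p)\ge\min\{\|z-p\|,\|z-p\|^2\}\qquad\forall p,z\in S. \tag{4.1}$$

In particular, $p$ is the only minimizer of $f+q_p(\cdot-p)$. Applying (4.1) to the projection of $x_n$ on $S$ also shows that

$$d(x_n,S)\to0\ \text{ and }\ q_p(x_n-p)\to0\quad\Longrightarrow\quad\|x_n-p\|\to0. \tag{4.2}$$

**Definition 4.1.** The function $f$ is *transversally well posed* if, for every $p\in S$,

$$f(x_n)\to\min f\ \text{ and }\ q_p(x_n-p)\to0\quad\Longrightarrow\quad\|x_n-p\|\to0.$$

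**Lemma 4.2.** *If $f$ is not transversally well posed, there are $p\in S$, $c\in\,]0,1]$ and a sequence $\{y_n\}$ such that*

$$\|y_n-p\|=c,\qquad f(y_n)\to\min f,\qquad q_p(y_n-p)\to0,\qquad y_n\rightharpoonup p.$$

**Proof.** Take $p$ and $\{x_n\}$ violating the definition. Extract a subsequence with $\|x_n-p\|\ge c$ for some $c\in\,]0,1]$, and put $y_n:=p+c(x_n-p)/\|x_n-p\|$. The first three properties follow from convexity. Any weak cluster point of $\{y_n\}$ minimizes $f+q_p(\cdot-p)$, hence equals $p$. □

**Proposition 4.3.** *Each of the following implies that $f$ is transversally well posed.*

*(a) Every bounded minimizing sequence satisfies $d(x_n,S)\to0$. This holds if $f$ is well posed.*

*(b) The bounded subsets of the sublevel sets of $f$ are relatively compact.*

*(c) $S$ has nonempty interior.*

*If $S$ is a singleton, transversal well posedness coincides with well posedness.*

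**Proof.** We rule out the sequence of Lemma 4.2. In case (a), it would contradict (4.2). In case (b), a subsequence would converge to $p$ in norm. In case (c), the set $S\cap(p+B)$ contains a ball of some radius $r>0$, so $q_p\ge r\|\cdot\|$. Finally, $q_p=0$ when $S=\{p\}$. □

**Example 4.4.** On $\ell^2$, with canonical basis $\{e_k\}$, let

$$f(x):=\sum_k\omega_k\,d(x^k,[0,l_k])^2,\qquad0<\omega_k\le1,\quad0\le l_k\le1.$$

Here $S$ is the box $\{x\in\ell^2:0\le x^k\le l_k\}$. We claim that

- $f$ is well posed if and only if $\inf_k\omega_k>0$;
- $f$ is transversally well posed if and only if $\inf_k(\omega_k+l_k)>0$.

Both conditions are necessary because $f(-e_k)=\omega_k$, $d(-e_k,S)=1$ and $q_0(e_k)\le l_k$. The first is clearly sufficient.

For the second, let $3c:=\inf_k(\omega_k+l_k)>0$ and $I:=\{k:l_k\ge2c\}$. Fix $p\in S$. For $k\in I$, choose a sign $s_k$ with $p^k+cs_k\in[0,l_k]$. Then $p+cy\in S$ for every unit vector $y$ supported in $I$ with $s_ky^k\ge0$ for all $k\in I$. Splitting the restriction $w|_I$ according to the sign of $s_kw^k$ gives $\|w|_I\|\le2q_p(w)/c$. Outside $I$ we have $\omega_k\ge c$. Hence the premises of Definition 4.1 force $d(x_n,S)\to0$, and (4.2) applies.

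Now take $(\omega_k,l_k)=(1/k,1)$ for even $k$ and $(\omega_k,l_k)=(1,0)$ for odd $k$. This $f$ is transversally well posed, but it satisfies none of (a), (b), (c). Moreover no translate of $f$ is even, since $S$ has no center of symmetry.

### 4.2. The characterization

Let $\mathcal H(S)$ be the set of Lipschitz convex functions $h:X\to\mathbb R_+$ of class $C^\infty$ that vanish on $S$. For such an $h$, the function $f+h$ has the same minimizers and the same minimal value as $f$.

**Theorem 4.5.** *Let $X$ be a real Hilbert space, and let $f$ be proper, closed and convex with $S\ne\emptyset$. Fix $\lambda_n>0$ with $\sum\lambda_n=+\infty$. The following are equivalent.*

*(i) $f$ is transversally well posed.*

*(ii) Every nearly minimizing $S$-AFM mean converges in norm to a point of $S$.*

*(iii) Whenever $\partial f^n$ graph-distance converges to $\partial f$, every $S$-QFM $\{f^n\}$-DS sequence converges in norm to a point of $S$.*

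*(iv) For every $h\in\mathcal H(S)$ and every $x_0\in X$, the sequence $x_n=\operatorname{prox}_{\lambda_n(f+h)}x_{n-1}$ converges in norm.*

*Moreover, if (i) fails, then for every integer $r\ge1$ and every $\epsilon>0$, property (iv) fails for some $h\in\mathcal H(S)$ with $\sup_X\|D^kh\|\le\epsilon$ for $1\le k\le r$.*

**Proof.** (i) ⇒ (ii). Let $\{x_n\}$ be a nearly minimizing $S$-AFM mean. Take $y_n$ as in Definition 2.2 and $v$ as in Corollary 3.3. The bounded minimizing sequence $\{y_n\}$ has a weak cluster point $p\in S$. Since $q_p(y_n-v)\to0$, lower semicontinuity gives $q_p(p-v)=0$. Hence $q_p(y_n-p)\to0$. By (i), $y_n\to p$, and so $x_n\to p$.

(ii) ⇒ (iii). This follows from Lemma 2.3.

(iii) ⇒ (iv). The sequence in (iv) is Fejér monotone with respect to $S$. It minimizes $f+h$, hence also $f$. Choose increasing indices $n_k$ with $f(x_{n_k})\le\min f+4^{-k}$, and put $w_k:=\operatorname{prox}_fx_{n_k}$. Then

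$$\|w_k-x_{n_k}\|^2\le2\cdot4^{-k},\qquad x_{n_k}-w_k\in\partial f(w_k).$$

So $\{w_k\}$ is $S$-QFM and diagonally stationary for the constant sequence $f^k=f$. By (iii) it converges to some $p\in S$. Then $x_{n_k}\to p$, and Fejér monotonicity gives $x_n\to p$.

The implication (iv) ⇒ (i) and the last assertion follow from Proposition 4.6 below. □

### 4.3. Construction of the perturbation

The idea of steering a sequence from each vector of an orthonormal system to the next is due to Baillon [2]. Güler [10] carried it over to the proximal method, and Hundal [11] to projections. Here the path must be placed where a given, possibly discontinuous, function is almost minimal, and the perturbation must vanish on a given, possibly unbounded, set.

Fix a convex $C^\infty$ function $\varphi:\mathbb R\to\mathbb R_+$ that vanishes on $]-\infty,0]$, satisfies $0<\varphi'\le1$ on $]0,+\infty[$, and has bounded derivatives of every positive order.

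**Proposition 4.6.** *Assume that $f$ is not transversally well posed. Let $\lambda_n>0$ with $\sum\lambda_n=+\infty$, and let $0<\delta\le1$. There is $h\in\mathcal H(S)$, with $\sup_X\|D^kh\|\le\delta\sup|\varphi^{(k)}|$ for all $k\ge1$, such that some proximal sequence of $f+h$ with steps $\lambda_n$ does not converge in norm.*

**Proof.** Take $p$, $c$ and $\{y_k\}$ from Lemma 4.2. Normalize so that $p=0$ and $\min f=0$, and write $q:=q_0$. Since $y_k\rightharpoonup0$ and $\|y_k\|=c$, the Gram–Schmidt process applied to a suitable subsequence gives an orthonormal sequence $\{e_k\}_{k\ge1}$ with $\|y_k-ce_k\|\to0$. Hence

$$\gamma_k:=f(y_k)+\|y_k-ce_k\|+q(e_k)\to0.$$

The numbers chosen in steps 1 and 2 do not depend on the orthonormal sequence. We are therefore free to pass to a further subsequence in step 3.

*1. A polygonal path.* For each $k\ge1$, divide the quarter circle

$$\{\cos\vartheta\,e_k+\sin\vartheta\,e_{k+1}:0\le\vartheta\le\pi/2\}$$

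into $2^k$ equal arcs. List all the division points in order, as $d_0=e_1,d_1,d_2,\dots$ Let $k(j)$ be the index of the quarter circle containing the arc from $d_{j-1}$ to $d_j$, and let $\alpha_j$ be the angle of this arc. Then $\alpha_j\le\pi/4$ and $\sum\alpha_j^2<+\infty$. Put

$$\varrho_0:=c/2,\qquad\varrho_j:=\varrho_{j-1}\cos\alpha_j,\qquad u_j:=\varrho_jd_j,\qquad b_j:=u_{j-1}-u_j.$$

The sequence $\varrho_j$ decreases to some $\varrho>0$. If $k=k(j)$ and $d_j=\cos\vartheta\,e_k+\sin\vartheta\,e_{k+1}$, then

$$b_j=\varrho_{j-1}\sin\alpha_j\,(\sin\vartheta\,e_k-\cos\vartheta\,e_{k+1}).$$

Thus $0<\|b_j\|\le1/2$, $\langle b_j,u_j\rangle=0$, and $\langle b_j,u_l\rangle\le0$ for all $l\ge j$. In particular,

$$\langle b_i,\xi\rangle\le0\qquad\text{for }i<j\text{ and }\xi\in[u_{j-1},u_j]. \tag{4.3}$$

*2. Weights and durations.* Let $\epsilon_j:=2^{-j}\varrho/6$, $N_0:=0$ and $\mu_1:=\delta/2$. Given $N_{j-1}$ and $\mu_j>0$, define $m_j:=\mu_j\varphi(\langle b_j,\cdot\rangle)$ and

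$$\xi^j_{N_{j-1}}:=u_{j-1},\qquad\xi^j_n:=\operatorname{prox}_{\lambda_nm_j}\xi^j_{n-1}\quad(n>N_{j-1}).$$

Then $\xi_n^j=u_j+s_nb_j$, where $s_{N_{j-1}}=1$ and

$$s_n+\lambda_n\mu_j\varphi'(s_n\|b_j\|^2)=s_{n-1}.$$

The numbers $s_n$ are positive and decreasing. They tend to $0$ because $\sum\lambda_n=+\infty$.

Choose $N_j>N_{j-1}$, and then $0<\mu_{j+1}\le\mu_j/2$, so that with $I_j:=\{N_{j-1}+1,\dots,N_j\}$,

$$\|\xi^j_{N_j}-u_j\|\le\epsilon_j,\qquad\sum_{n\in I_j}\sqrt{2\lambda_n\mu_{j+1}}\le\epsilon_j. \tag{4.4}$$

Note that $\sum_j\mu_j\le\delta$.

*3. Choice of the subsequence.* Put $\Gamma_j:=\gamma_{k(j)}+\gamma_{k(j)+1}$. Each $\gamma_k$ occurs in only finitely many $\Gamma_j$. After passing to a subsequence of $\{(y_k,e_k)\}$, we may therefore assume that

$$\sum_{n\in I_j}\sqrt{(6\lambda_n+2)\Gamma_j}\le\epsilon_j\qquad\forall j. \tag{4.5}$$

*4. The perturbation.* Let $\beta_j:=q(b_j)$, so that $\beta_j\le\min\{\|b_j\|,\Gamma_j\}$. The set $S$ meets the interior of $B$. By the Moreau–Rockafellar theorem, the support function of $S\cap B$ is thus the exact infimal convolution of the support function $\sigma_S$ and the norm. So there is $b_j'\in X$ with

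$$\sigma_S(b_j')+\|b_j-b_j'\|\le\beta_j.$$

Both terms on the left are nonnegative, and $\|b_j'\|\le1$. The affine function $\ell_j:=\langle b_j',\cdot\rangle-\beta_j$ therefore satisfies

$$\ell_j\le0\ \text{ on }S,\qquad\langle b_j,\cdot\rangle-2\beta_j\le\ell_j\le\langle b_j,\cdot\rangle\ \text{ on }B. \tag{4.6}$$

Define

$$h:=\sum_{j\ge1}\mu_j\,\varphi\circ\ell_j,\qquad g:=f+h.$$

The series converges uniformly on bounded sets, and the series of derivatives of each positive order converges uniformly on $X$. Hence $h\in\mathcal H(S)$, and $h$ obeys the stated bounds. In particular $h$ is $1$-Lipschitz.

*5. Comparison of one step.* Fix $j$ and $n\in I_j$, and write

$$k:=k(j),\quad\lambda:=\lambda_n,\quad w:=\xi^j_{n-1},\quad\xi:=\xi^j_n,\quad P:=\operatorname{prox}_{\lambda g}w.$$

Since $0$ minimizes $g$, we have $\|P\|\le\|w\|\le1/2$. From (4.6) and $f\ge0$,

$$g(P)\ge m_j(P)-2\Gamma_j. \tag{4.7}$$

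As $\xi\in[u_{j-1},u_j]$, we can write $\xi=s\,ce_k+t\,ce_{k+1}$ with $s,t\ge0$ and $s+t\le\sqrt2\,\|\xi\|/c\le1$. Put $\xi':=sy_k+ty_{k+1}\in B$. By convexity and $f(0)=0$,

$$f(\xi')+\|\xi'-\xi\|\le\Gamma_j.$$

By (4.3) and (4.6), the terms of $h(\xi)$ with index less than $j$ vanish. The term of index $j$ is at most $m_j(\xi)$. The remaining terms add up to at most $\frac14\sum_{i>j}\mu_i\le\mu_{j+1}$. Since $h$ is $1$-Lipschitz, we obtain

$$g(\xi')\le m_j(\xi)+\mu_{j+1}+\Gamma_j. \tag{4.8}$$

The definitions of $\xi$ and $P$, with strong convexity in the first line, give

$$2\lambda m_j(\xi)+\|\xi-w\|^2+\|P-\xi\|^2\le2\lambda m_j(P)+\|P-w\|^2,$$

$$2\lambda g(P)+\|P-w\|^2\le2\lambda g(\xi')+\|\xi'-w\|^2.$$

Moreover $\|\xi'-w\|^2-\|\xi-w\|^2\le2\Gamma_j$, because $\|\xi'-w\|\le3/2$ and $\|\xi-w\|\le1/2$. Adding the two inequalities and using (4.7) and (4.8), we find

$$\|P-\xi\|^2\le2\lambda\mu_{j+1}+(6\lambda+2)\Gamma_j. \tag{4.9}$$

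*6. Conclusion.* Let $x_0:=u_0$ and $x_n:=\operatorname{prox}_{\lambda_ng}x_{n-1}$. Nonexpansiveness, together with (4.9), (4.4) and (4.5), gives

$$\|x_{N_j}-u_j\|\le\|x_{N_{j-1}}-u_{j-1}\|+3\epsilon_j.$$

Hence $\|x_{N_j}-u_j\|\le\varrho/2$ for all $j$. Among the $u_j$ there is a multiple of each $e_k$ of norm at least $\varrho$. The corresponding $x_{N_j}$ are at mutual distances at least $(\sqrt2-1)\varrho$. So $\{x_n\}$ is not a Cauchy sequence. □

For problems with a unique solution, we obtain a converse of Lemaire's result on the proximal method.

**Corollary 4.7.** *Suppose that $f$ has a unique minimizer $p$, and fix $\lambda_n>0$ with $\sum\lambda_n=+\infty$. Then $f$ is well posed if and only if, for every $h\in\mathcal H(\{p\})$, all proximal sequences of $f+h$ converge in norm.*

**Remark 4.8.** The perturbation in (iv) cannot be omitted. If $A$ is an injective compact linear operator on an infinite dimensional Hilbert space, then $f(x)=\|Ax\|^2$ is not well posed. Yet its proximal sequences converge in norm, because $f$ is even [6]. Corollary 4.7 shows that an arbitrarily small smooth convex perturbation, with the same minimizer, destroys this convergence.

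### 4.4. Connection with proximal methods

**Example 4.9. Approximate and diagonal prox.** Consider the following two methods.

- The point $x_n$ is an $\epsilon_n$-minimizer of $f+\|\cdot-x_{n-1}\|^2/(2\lambda_n)$, where $\inf\lambda_n>0$ and $\sum\sqrt{\lambda_n\epsilon_n}<+\infty$. This sequence is $S$-QFM and minimizing [16, Example 5.6].
- The point $x_n$ equals $\operatorname{prox}_{\lambda_nf^n}x_{n-1}$, where $0<\inf\lambda_n\le\sup\lambda_n<+\infty$ and both excesses between $\partial f^n$ and $\partial f$ are summable for every $\rho$. This sequence is $S$-QFM and $\{f^n\}$-DS [16, Example 5.9].

By Theorem 4.5, both converge in norm to a minimizer as soon as $f$ is transversally well posed.

**Example 4.10. Accelerated prox.** Let $f=f_1+f_2$, where $f_1$ is convex with an $L$-Lipschitz gradient and $f_2$ is proper, closed and convex. Let $\gamma>0$ with $\gamma L\le1$, and let

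$$t_1=1,\qquad t_n\ge1,\qquad t_n^2-t_n\le t_{n-1}^2\ \ (n\ge2),\qquad t_n\to+\infty.$$

Starting from $v_0=x_0$, FISTA [4] computes

$$y_n=\Big(1-\frac1{t_n}\Big)x_{n-1}+\frac{v_{n-1}}{t_n},\qquad x_n=\operatorname{prox}_{\gamma f_2}\big(y_n-\gamma\nabla f_1(y_n)\big),\qquad v_n=x_{n-1}+t_n(x_n-x_{n-1}).$$

The original parameters are admissible, and so is $t_n=(n+\alpha-2)/(\alpha-1)$ for every $\alpha\ge3$.

**Corollary 4.11.** *Under these assumptions, if $f$ is transversally well posed, and in particular if it is well posed, then $\{x_n\}$ converges in norm to a minimizer.*

**Proof.** By [4, Lemma 2.3], for all $u\in X$,

$$2\gamma\big(f(x_n)-f(u)\big)\le\|y_n-u\|^2-\|x_n-u\|^2.$$

Take $u=(1-1/t_n)x_{n-1}+z/t_n$ with $z\in S$, multiply by $t_n^2$, and use the convexity of $f$. With $a_n:=2\gamma t_n^2(f(x_n)-\min f)$ for $n\ge1$ and $a_0:=0$, we get the usual energy inequality

$$\|v_n-z\|^2+a_n\le\|v_{n-1}-z\|^2+a_{n-1}\qquad\forall z\in S.$$

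So $\{v_n\}$ is $S$-AFM. Since $\{a_n\}$ is bounded, $f(x_n)\to\min f$.

Next, $x_n=(1-1/t_n)x_{n-1}+v_n/t_n$. We have $t_n\le t_{n-1}+1$, hence $\sum1/t_n=+\infty$. Thus $\{x_n\}$ is a minimizing $S$-AFM mean, and Theorem 4.5 (ii) applies. □

Passing from $v_n$ to $x_n$ by averaging is the device used for weak convergence in [5] and [12].

## 5. The case of Banach spaces

Without an inner product, the distance functions themselves take the place of the seminorms $q_p$. Consider the following condition.

**(T)** *Every bounded minimizing sequence $\{x_n\}$ for which the functions $z\mapsto\|x_n-z\|$ converge uniformly on bounded subsets of $S$ is norm convergent.*

A Banach space is *stable* if

$$\lim_l\lim_k\|x_l-z_k\|=\lim_k\lim_l\|x_l-z_k\|$$

for all bounded sequences for which both iterated limits exist. Hilbert spaces and the spaces $L^p$, $1\le p<+\infty$, are stable [14].

**Proposition 5.1.** *Let $X$ be a Banach space, and let (C) be the property that every nearly minimizing $S$-AFM sequence converges in norm to a point of $S$.*

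*(a) If $f$ is well posed, then (C) holds.*

*(b) If $X$ is stable, then (C) is equivalent to (T).*

*(c) If $X$ is stable and $S$ is bounded, then (T) is also equivalent to statement (iii) of Theorem 4.5.*

**Proof.** In proving (C), we may assume that the $S$-AFM sequence $\{x_n\}$ is minimizing. Let $a_n$ and $E_n$ be as in Definition 2.1.

(a) Choose $z_n\in S$ with $\|x_n-z_n\|\to0$. There are $\eta_n\to0$ such that

$$\|x_m-z_n\|^2+a_m\le a_n+\eta_n\qquad\forall m\ge n.$$

This implies $\limsup a_n\le\liminf a_n$, so $\{a_n\}$ converges. It follows that $\sup_{m\ge n}\|x_m-z_n\|\to0$. Hence $\{x_n\}$ is a Cauchy sequence, and its limit lies in $S$.

(b) The sequences considered in (T) are $S$-AFM, so (C) implies (T).

Conversely, assume (T) and fix $\rho$. There are $\eta_n\to0$ with $E_m\le E_n+\eta_n$ on $S_\rho$ for $m\ge n$. So $E_n$ converges pointwise on $S_\rho$ to a function $E\le E_n+\eta_n$.

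Suppose that this convergence is not uniform. Then there are $c>0$, $n_k\uparrow+\infty$ and $z_k\in S_\rho$ with $E_{n_k}(z_k)\ge E(z_k)+c$. Consequently

$$E_{n_l}(z_k)\ge E(z_k)+c-\eta_{n_l}\qquad\text{for }l\le k.$$

Extract a subsequence so that $a_{n_l}$ converges and both iterated limits of $\|x_{n_l}-z_k\|$ exist. Then

$$\lim_l\lim_kE_{n_l}(z_k)\ge\lim_kE(z_k)+c=\lim_k\lim_lE_{n_l}(z_k)+c,$$

which contradicts stability.

Thus $E_n$ converges uniformly on every $S_\rho$. By (T), every subsequence along which $a_n$ converges is norm convergent, and its limit lies in $S$. If $p$ and $p'$ are two such limits, then $\lim_n(E_n(p)-E_n(p'))$ equals both $-\|p-p'\|^2$ and $\|p-p'\|^2$. Hence $p=p'$, and the whole sequence converges.

(c) By (b) and Lemma 2.3, (T) implies (iii).

Conversely, assume (iii). Let $\{x_n\}$ be as in (T), and put $\tau(z):=\lim_n\|x_n-z\|$ for $z\in S$. Choose increasing indices $n_k$ with

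$$\sup_{z\in S}\big|\|x_{n_k}-z\|-\tau(z)\big|\le2^{-k},\qquad f(x_{n_k})\le\min f+4^{-k}.$$

The Brøndsted–Rockafellar theorem [7] gives $(w_k,w_k^\star)\in\partial f$ with $\|w_k-x_{n_k}\|\le2^{-k}$ and $\|w_k^\star\|_\star\le2^{-k}$. The sequence $\{w_k\}$ is $S$-QFM and stationary for $f$, so it converges to some $p\in S$. Then $\tau(p)=0$, which means that $x_n\to p$. □

**Remark 5.2.** Part (a) and Lemma 2.3 contain [16, Proposition 5.7] in every Banach space. In a Hilbert space, (C) lies between statements (ii) and (iii) of Theorem 4.5, so (T) coincides with transversal well posedness. We make no claim that (T) is sufficient in spaces that are not stable.
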